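# The Exact Price of Adapting to Unknown Sparsity in Learned ISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based thresholding (EBT) was introduced so that one learned ISTA (LISTA) network could serve codes of different sparsities. We determine how far this is possible with the coherence-optimal weights used in its theory. For fixed thresholds and for $\ell_2$ thresholds, we characterize the worst-case errors attainable at all sparsity levels at once, up to a constant factor per layer. Let $\mu$ be the coherence and $s$ the largest sparsity, with $\mu s=\mu^\alpha$. To match a network designed for each sparsity, the depth must asymptotically grow by exactly $1+\ln(1/\alpha)$ with fixed thresholds and by exactly $2-\sqrt\alpha$ with $\ell_2$ thresholds. Every other $\ell_\phi$ norm is strictly worse than $\ell_2$, and $\ell_1$ does no better than fixed thresholds. These lower bounds hold on an explicit dictionary and allow false positives. We also prove a barrier for every dictionary of redundancy at least two: without false positives, shared-weight $\ell_2$ EBT has rate at least of order $\mu\sqrt{ks}$ on $k$-sparse codes with $k\ll s$.

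## 1. Introduction

Sparse coding asks for a sparse vector $x^\star\in\mathbb R^n$ given $y=Ax^\star$, where the dictionary $A\in\mathbb R^{m\times n}$ has $m<n$. LISTA [2] unrolls the ISTA iteration [1] and learns its parameters. If $A$ has coherence $\mu$ and the thresholds are designed for sparsity $s$, the error bound contracts by about $\mu s$ per layer [3].

A test code may have only $k\ll s$ nonzero entries, and one would then like the rate $\mu k$. Li, Wu, Guo and Zhang [4] make the threshold proportional to a norm of the current residual. Their analysis asserts a rate of order $\mu k$ for all $k\le s$ simultaneously. Their experiments compare one network with networks trained at the true test sparsity.

We find the best possible outcome of that comparison. On the spike–Hadamard dictionary, no $\ell_\phi$ norm and no choice of threshold parameters attains the asserted rates. Nevertheless, EBT with the $\ell_2$ norm has an unbounded advantage over LISTA. For $s$ proportional to $\sqrt m$, it adapts at twice the depth, whereas fixed thresholds need a factor $\Omega(\log\log m)$.

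## 2. Preliminary Knowledge

Let $\mathrm{sh}_b(x)=\mathrm{sign}(x)(|x|-b)_+$. All networks start at $x^{(0)}=0$ and compute
$$x^{(t+1)}=\mathrm{sh}_{b^{(t)}}\big(x^{(t)}+U^{(t)}(y-Ax^{(t)})\big),\qquad 0\le t<d.$$
In LISTA, the thresholds $b^{(t)}\ge0$ are parameters. In EBT-LISTA [4],
$$b^{(t)}=\rho^{(t)}\|U^{(t)}(Ax^{(t)}-y)\|_\phi \tag{1}$$
with parameters $\rho^{(t)}\ge0$. The choices in [4] are $\phi=1,2$. We allow $\phi\in[1,\infty]$.

**Definition 1** [3, 5]. The generalized coherence $\mu=\mu(A)$ is the minimum of $\max_{i\ne j}|(UA)_{ij}|$ over all $U$ such that $UA$ has unit diagonal. The set of minimizers is $\mathcal W(A)$.

As in the theorems of [4], we assume $U^{(t)}\in\mathcal W(A)$ and noiseless data. Write $G=UA$, $M=I-G$ and $h^{(t)}=x^{(t)}-x^\star$, so that
$$x^{(t+1)}=\mathrm{sh}_{b^{(t)}}(x^\star+Mh^{(t)}). \tag{2}$$
Let $\Sigma_k=\{x:\|x\|_0\le k,\ \|x\|_\infty\le1\}$. The error of a network at sparsity $k$ is
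$$E_k=\sup_{x^\star\in\Sigma_k}\|x^{(d)}-x^\star\|_2/\sqrt k .$$

For $m$ a power of two, let $A_m=[I,H]$, where $H$ is the symmetric orthogonal Walsh–Hadamard matrix. Then
$$\mu=m^{-1/2},\qquad \mathcal W(A_m)=\{A_m^T\},\qquad \|M\|_2=1 .$$
Indeed, suppose $w$ has inner product $1$ with a column $a$, and inner products at most $\mu'$ in magnitude with the other basis. Then $1\le\|w\|_2^2\le m\mu'^2$, and $\mu'=m^{-1/2}$ forces $w=a$.

**A correction.** The proof of Theorem 1 in [4] uses $\|Mh\|_1\le k\mu\|h\|_1$ for $k$-sparse $h$. This omits the coordinates outside the support, and the theorem fails as stated. On $A_m$, every $y$ satisfies $\|A_m^Ty\|_\infty\le\mu\|A_m^Ty\|_1$. The prescribed network, with $\phi=1$ and $\rho^{(t)}=\mu/(1-\mu s)$, therefore always outputs zero. Our question is what the best parameters can do.

## 3. Methods

A *schedule* is a list $\ell\in[0,1/\mu]^d$. The entry $\ell_t$ is the largest sparsity that layer $t$ is meant to serve. Given a schedule, sort it in decreasing order, share one $U\in\mathcal W(A)$ among the layers, and set
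$$\text{LISTA: }\ b^{(t)}=2^t\prod_{\tau\le t}\mu\ell_\tau,\qquad\qquad \text{EBT-LISTA, }\phi=2:\ \ \rho^{(t)}=2\mu\sqrt{\ell_t}. \tag{3}$$
Late layers may create false positives on denser codes. This costs those codes only a constant factor per layer, while sparser codes keep improving quickly.

To describe the errors, let $1/q=\min\{1/\phi,\,1-1/\phi\}$ for EBT-LISTA and $q=\infty$ for LISTA. Define
$$\Phi_k(\ell)=\prod_{t:\ \ell_t\ge k}\mu\,k^{1/q}\,\ell_t^{1-1/q}.$$

We also consider *sorted EBT*, which replaces $\|\cdot\|_\phi$ in (1) by $\|\cdot\|_{(s)}$, the sum of the $s$ largest magnitudes.

## 4. Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Adaptivity with arbitrary threshold parameters

We first recall the basic step in the analysis of LISTA.

**Lemma 1** [3]. *Suppose $x^{(t)}$ and $x^\star$ are supported in $S$, and $b^{(t)}\ge\mu\|h^{(t)}\|_1$. Then $x^{(t+1)}$ is supported in $S$, and*
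$$|h_i^{(t+1)}|\le\mu\big(\|h^{(t)}\|_1-|h_i^{(t)}|\big)+b^{(t)}\le2b^{(t)}.$$

**Theorem 1 (Attainable errors).** *Let $d\ge1$.*

*(a) For every $d$-layer LISTA or EBT-LISTA on $A_m$, there is a schedule $\ell$ such that*
$$E_k\ge20^{-d}\,\Phi_k(\ell)\qquad\text{for all }k\le1/\mu .$$
*If $\rho^{(t)}$ is constant, then so is $\ell_t$.*

*(b) Let $A$ be any dictionary with some $U\in\mathcal W(A)$ satisfying $\|I-UA\|_2\le R$, where $R\ge1$. For every schedule, the two networks in (3) satisfy*
$$E_k\le(8R)^d\,\Phi_k(\ell)\qquad\text{for all }k\le1/(2\mu).$$

Thus $A_m$ is a hardest dictionary among those with the same coherence and bounded $R$. On it, (3) realizes every possible trade-off between sparsity levels, up to a constant per layer.

Both LISTA and $\phi=1$ have $q=\infty$. Hence on $A_m$, every $\ell_1$ EBT network is matched within a factor $160^d$, at all $k\le1/(2\mu)$ at once, by a fixed-threshold network of the same depth.

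When $k$ is known, Theorem 1 shows that the best $D$-layer error on $A_m$ is $(\mu k)^D$, up to a constant per layer. We use this as the benchmark. For a given class of networks, let $d^*$ be the least depth at which a single network satisfies
$$E_k\le(\mu k)^D\qquad\text{for all }k\le s. \tag{4}$$

**Theorem 2 (Price of adaptivity).** *Fix $\alpha\in(0,1)$, and let $A=A_m$ and $s=\lceil\mu^{\alpha-1}\rceil$. As $m,D\to\infty$, both LISTA and EBT-LISTA with any $\phi$ satisfy*
$$\liminf\frac{d^*}{D}\ \ge\ P_q(\alpha):=1+\Big(1-\frac1q\Big)\int_\alpha^1u^{1/q-1}\,du .$$
*Moreover, the following limits are exact.*

| Class of networks | $\lim d^*/D$ |
|---|---|
| LISTA | $1+\ln(1/\alpha)$ |
| EBT-LISTA, $\phi=2$ | $2-\sqrt\alpha$ |
| EBT-LISTA, $\phi=2$, constant $\rho^{(t)}$ | $2/(1+\alpha)$ |

Since $P_q$ is strictly increasing in $q$, the unique best choice of norm is $\phi=2$. Also $2-\sqrt\alpha<2/(1+\alpha)$. A layer-independent $\rho$, which [4] takes as the sign of disentanglement, is therefore strictly suboptimal.

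Near the largest sparsity that coherence permits, the gap between the classes is unbounded.

**Corollary 1.** *Let $A=A_m$ with $m=4^r$ and $r\ge7$, and let $s=\sqrt m/64$. For every $D\geq 1$, EBT-LISTA with $\phi=2$ achieves (4) with $2D$ layers. LISTA and EBT-LISTA with $\phi=1$ need at least $\frac D2\ln(r/6)$ layers.*

### 4.2 Adaptivity on arbitrary dictionaries

Call an EBT layer *$s$-safe* if, whenever $x^{(t)}$ and $x^\star$ are supported in a set of size at most $s$, so is $x^{(t+1)}$. The induction in [4] rests on this property. When $U$ and $\rho$ are shared, it is equivalent to the absence of false positives on $s$-sparse codes, since $h^{(0)}=-x^\star$.

The next theorem shows that a better dictionary does not give such networks the rate $\mu k$ near the optimal coherence $\mu\asymp m^{-1/2}$.

**Theorem 3 (Geometric-mean barrier).** *Let $A$ be any dictionary with $n\ge2m$, and let $1\le k\le s\le1/(2\mu)$. Consider EBT-LISTA with a shared $U\in\mathcal W(A)$ and any $\rho^{(t)}$ that make all layers $s$-safe. Put*
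$$\theta=\frac{\mu\sqrt{ks}}8\quad(\phi=2),\qquad\qquad\theta=\frac1{70}\sqrt{\frac{ks}m}\quad(\phi=1).$$
*If $\theta\ge3\mu(k-1)$, then some nonzero $x^\star\in\Sigma_k$ satisfies*
$$\|x^{(t)}-x^\star\|_2\ge\theta^t\|x^\star\|_2\qquad\text{for all }t.$$

The condition on $\theta$ excludes only cases where $\theta$ is already $O(\mu k)$, and it always holds for $k=1$. For $\phi=2$ and bounded $R$, the bound is attained up to a constant per layer by (3) with $\ell_t=s$, whose layers are $s$-safe. The optimal rate is then the geometric mean of LISTA's rate $\mu s$ and the asserted rate $\mu k$.

The obstruction comes from the $\ell_\phi$ norms. With the sorted norm, the argument of [4] goes through.

**Proposition 1.** *On any dictionary with $\mu s<1$, sorted EBT with $\rho^{(t)}=\mu/(1-\mu s)$ satisfies*
$$E_k\le\Big(\frac{2\mu k}{1-\mu s}-\mu\Big)^d\qquad\text{for all }k\le s.$$

In the setting of Theorem 2, sorted EBT thus needs only $(1+o(1))D$ layers.

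## 5. Conclusion

We have determined the depth that fixed and $\ell_2$ error-based thresholds need in order to adapt to unknown sparsity. The $\ell_2$ norm is the best $\ell_\phi$ norm, its price is strictly between one and two, and a sorted norm removes that price.

For $\phi\ne2$ we have proved lower bounds only. Theorems 1(a) and 2 concern a worst-case dictionary. Support selection, momentum and weights outside $\mathcal W(A)$ are not covered.

## Appendix A. Related works

The closest lower bound is that of [5]. Under no-false-positive and nondegeneracy assumptions, it shows that LISTA with fixed thresholds converges at best linearly. It does not determine the rate or treat input-dependent thresholds. The lower bound of [8] concerns ReLU networks with one hidden layer.

Both [6] and [7] estimate the reconstruction error from $\ell_1$ norms of residuals. On $A_m$, the threshold formula of [7] is (1) with $\phi=1$. The superlinear convergence theorem of [7] uses instance-optimal parameters, momentum and support selection, so it concerns a different class of networks.

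Several of our tools are classical. Geometrically decreasing thresholds are analyzed under coherence in [9], and thresholds built from order statistics in [10]. Dirac combs are the standard extremal signals for pairs of bases [11]. Lemma 2 below combines Maurey's sampling method [12], the Welch bound [13], and a linear-programming duality of the kind used in [14]. Ratios of the form $1+\ln(\cdot)$ also arise from spreading a budget over scales in online allocation [15].

## Appendix B. Theoretical Analysis

### B.1 Proof of Lemma 1 and Proposition 1

Since $M$ has zero diagonal, $|(Mh)_i|\le\mu(\|h\|_1-|h_i|)$. Shrinkage removes entries of magnitude at most $b$ and moves every entry by at most $b$. Lemma 1 follows from (2).

For Proposition 1, let $h$ be supported in $S$ with $|S|\le k\le s$. Then
$$(1-\mu s)\|h\|_1\le\|(Gh)_S\|_1\le\|Gh\|_{(s)}\le(1+\mu s)\|h\|_1 .$$
By induction, Lemma 1 applies at each layer. Summing over $S$ gives
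$$\|h^{(t+1)}\|_1\le\mu\Big(k-1+k\,\frac{1+\mu s}{1-\mu s}\Big)\|h^{(t)}\|_1=\lambda\|h^{(t)}\|_1,\qquad\lambda=\frac{2\mu k}{1-\mu s}-\mu .$$
The same factor holds in $\ell_2$. Indeed, Lemma 1 bounds $|h^{(t+1)}|$ entrywise on $S$ by a symmetric nonnegative matrix applied to $|h^{(t)}|$. This matrix has row sums at most $\lambda$, hence spectral norm at most $\lambda$. Finally, $\|h^{(0)}\|_2\le\sqrt k$. ∎

### B.2 Proof of Theorem 1

**Part (a): reduction to two dimensions.** Let $k'$ be the power of two with $k/2<k'\le k$, and put $\epsilon=\mu k'\le1$. Index the coordinates of $\mathbb R^m$ by binary vectors, and let $V$ be a binary subspace with $k'$ elements. Put
$$c=\mathbf 1_V,\qquad \hat c=Hc=\epsilon\,\mathbf 1_{V^\perp},\qquad x^\star=(c,0).$$

Suppose $x^{(t)}=((1-f_t)c,\ g_t\hat c)$ with $f_t,g_t\in[0,1]$. This holds initially with $(f_0,g_0)=(1,0)$. Then
$$A_m^T(y-A_mx^{(t)})=(f_t-g_t)(c,\hat c),$$
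so the input to the shrinkage is $((1-g_t)c,\ f_t\hat c)$. The form is therefore preserved, with
$$f_{t+1}=\min\{1,\ g_t+b^{(t)}\},\qquad g_{t+1}=(f_t-b^{(t)}/\epsilon)_+ . \tag{5}$$

Let $\Delta_t=\max\{f_t,g_t\}$. Since $\|c\|_2=\|\hat c\|_2=\sqrt{k'}$, we have $E_k\ge\Delta_d/\sqrt2$. Moreover,
$$b^{(t)}\le\epsilon\Delta_t/2\quad\Longrightarrow\quad\Delta_{t+1}\ge\Delta_t/2 . \tag{6}$$
Indeed, if $g_t\ge f_t$ then $f_{t+1}\ge\Delta_t$, and otherwise $g_{t+1}\ge\Delta_t/2$. A small threshold thus leaves the error large, moving it from one basis to the other.

**Part (a): EBT-LISTA.** Here $b^{(t)}=a_t|f_t-g_t|$ with $a_t=\rho^{(t)}\|(c,\hat c)\|_\phi$. By (5),
$$\Delta_{t+1}\ge f_{t+1}\ge\min\{1,a_t\}\,\Delta_t . \tag{7}$$
This is immediate if $g_t\ge f_t$. Otherwise it follows from $g_t+a_t(f_t-g_t)\ge\min\{1,a_t\}f_t$.

We have $\|c\|_\phi=k'^{1/\phi}$ and $\|\hat c\|_\phi=m^{1/\phi-1/2}k'^{1-1/\phi}$. The second divided by the first is $\epsilon^{1-2/\phi}$. Hence the larger of the two is $Kk'^{1/q}$, where $K=\max\{1,m^{1/\phi-1/2}\}$.

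Define $\ell_t$, independently of $k$, by $8K\rho^{(t)}=\mu\ell_t^{1-1/q}$. Then
$$\tfrac18\,\mu k'^{1/q}\ell_t^{1-1/q}\le a_t\le\tfrac14\,\mu k'^{1/q}\ell_t^{1-1/q}.$$

If $\ell_t<k$, then $\ell_t<2k'$ and so $a_t\le\epsilon/2$. By (6), $\Delta_{t+1}\ge\Delta_t/2$.

If $\ell_t\ge k$, then (7) and $q\ge2$ give
$$\Delta_{t+1}\ge\tfrac1{12}\min\{1,\ \mu k^{1/q}\ell_t^{1-1/q}\}\,\Delta_t .$$

Now replace $\ell_t$ by $\min\{\ell_t,1/\mu\}$. This does not change which case applies. It preserves the last inequality and makes the minimum in it unnecessary. Multiplying over the layers gives $E_k\ge12^{-d}\Phi_k(\ell)/\sqrt2\ge20^{-d}\Phi_k(\ell)$.

**Part (a): LISTA.** The thresholds need not be monotone, so we use their upper envelope. Put
$$\beta_0=1,\qquad\beta_{t+1}=2^{t+1}\min\{1,b^{(t)}\},\qquad B_t=\max_{t\le\tau\le d}\beta_\tau .$$
Define $\mu\ell_t=\min\{1,\,2B_{t+1}/B_t\}$, with $\ell_t=0$ if $B_t=0$. This schedule does not depend on $k$.

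Let $Q_t=2^t\Delta_t$. By (5), $Q_t\ge\beta_t$. By (6), $\beta_{t+1}<\epsilon Q_t$ implies $Q_{t+1}\ge Q_t$.

Let $T$ be the first index with $B_{T+1}<\epsilon B_T$, or $T=d$ if there is none. In both cases $B_T=\beta_T\le Q_T$. For $T\le t<d$ we have $\beta_{t+1}<\epsilon B_T$, so induction gives $Q_d\ge B_T$.

For $t<T$ we have $B_{t+1}/B_t\ge\epsilon$, and hence $\ell_t\ge\min\{2k',1/\mu\}\ge k$. Since $B_0\ge1$ and every $\mu\ell_t\le1$,
$$B_T\ge\prod_{t<T}\frac{\mu\ell_t}2\ge2^{-d}\Phi_k(\ell).$$
Therefore $E_k\ge4^{-d}\Phi_k(\ell)/\sqrt2\ge 20^{-d}\Phi_k(\ell)$.

**Part (b).** Let $x^\star\in\Sigma_k$ have support $S$. Let $T$ be the number of indices with $\ell_t\ge k$. These are the first $T$ layers. Shrinkage is nonexpansive and moves $x^\star$ by at most $b\sqrt k$ in $\ell_2$. So (2) gives, at every layer,
$$\|h^{(t+1)}\|_2\le R\|h^{(t)}\|_2+\sqrt k\,b^{(t)}. \tag{8}$$

Consider EBT-LISTA. We always have $b^{(t)}\le4R\mu\sqrt{\ell_t}\,\|h^{(t)}\|_2$. If $h$ is supported in $S$, then $\|Gh\|_2\ge(1-\mu k)\|h\|_2\ge\|h\|_2/2$. For $t<T$, induction therefore gives $b^{(t)}\ge\mu\|h^{(t)}\|_1$. Lemma 1 preserves the support and yields
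$$\|h^{(t+1)}\|_2\le2\sqrt k\,b^{(t)}\le8R\mu\sqrt{k\ell_t}\,\|h^{(t)}\|_2 .$$
For $t\ge T$, (8) gives $\|h^{(t+1)}\|_2\le(R+4R\mu k)\|h^{(t)}\|_2\le3R\|h^{(t)}\|_2$. Multiplying these bounds proves the claim.

For LISTA, let $\Pi_t=\prod_{\tau<t}\mu\ell_\tau$. By Lemma 1 and induction, for $t\le T$ the vector $h^{(t)}$ is supported in $S$ and $\|h^{(t)}\|_\infty\le2^t\Pi_t$. For $t\ge T$ we have $b^{(t)}\le2^t\Pi_T$. Then (8) and induction give $\|h^{(t)}\|_2\le\sqrt k\,(2R)^t\Pi_T$. Finally, $\Pi_T=\Phi_k(\ell)$. ∎

### B.3 Proof of Theorem 2 and Corollary 1

Put $\omega=1/q$ and $\eta=\ln20/\ln(1/\mu)$. Write $\mu k=\mu^{u_k}$ and $\mu\ell_t=\mu^{v_t}$, where $v_t\in[0,\infty]$. Then $\Phi_k(\ell)=\mu^{\Gamma(u_k)}$, where
$$\Gamma(u)=\sum_t\psi(u,v_t),\qquad\psi(u,v)=\begin{cases}\omega u+(1-\omega)v,&v\le u,\\0,&v>u.\end{cases}$$
The function $\Gamma$ is nondecreasing.

**Lower bound.** Suppose a $d$-layer network satisfies (4). For $u\in[\alpha,1]$, take $k=\lceil\mu^{u-1}\rceil\le s$. Then $u-\eta\le u_k\le u$, and Theorem 1(a) gives
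$$\Gamma(u)\ge\Gamma(u_k)\ge Du-(D+d)\eta . \tag{9}$$

Let $\nu$ be the measure on $[\alpha,1]$ with density $(1-\omega)u^{\omega-2}$ and an additional unit mass at $1$. For $0<v\le1$,
$$\int_v^1\big(\omega u+(1-\omega)v\big)(1-\omega)u^{\omega-2}\,du=(1-\omega)(1-v)=1-\psi(1,v).$$
It follows that $\int\psi(u,v)\,d\nu(u)\le1$ for every $v\in[0,\infty]$. Also $\int u\,d\nu=P_q(\alpha)$, and the total mass of $\nu$ is at most $1/\alpha$ (use $1-\omega\le u^{-\omega}$). Integrating (9) against $\nu$ gives
$$d\ge D\,P_q(\alpha)-(D+d)\,\eta/\alpha . \tag{10}$$
Since $\eta\to0$, this proves the lower bound.

**Upper bound.** Let $q\in\{2,\infty\}$ and $0<\delta<\alpha$. Put $\alpha'=\alpha-\delta$ and $D'=(1+\delta)D$. The increasing function $F(u)=P_q(\alpha'/u)$ on $[\alpha',1]$ satisfies $F(\alpha')=1$ and $\omega F+uF'=1$. Therefore
$$uF(u)-(1-\omega)\int_{\alpha'}^uF(v)\,dv=u .$$

Choose $d=\lfloor D'P_q(\alpha')\rfloor$ points $v_t\in[\alpha',1]$ whose counting function is
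$$J(u)=\#\{t:v_t\le u\}=\lfloor D'F(u)\rfloor .$$
Since $\psi(u,v)=u-(1-\omega)(u-v)$ for $v\le u$,
$$\Gamma(u)=uJ(u)-(1-\omega)\int_{\alpha'}^uJ(v)\,dv\ge D'u-1 .$$

For large $m$, every $k\le s$ has $u_k\ge\alpha'$ and $k\le1/(2\mu)$. Theorem 1(b) with $R=1$ then gives $E_k\le\mu^{D'u_k-1-d\eta}$. This implies (4) once $\delta\alpha'D\ge1+d\eta$, which holds for large $m$ and $D$. Letting $\delta\to0$ gives the first two limits.

**Constant $\rho$.** Now $\omega=1/2$ and all $v_t$ equal some $v$. For the lower bound we may assume $d\le2D$. For large $m$, (9) at $u=\alpha$ forces $v\le\alpha$. At $u=1$ it then gives $d(1+\alpha)/2\ge D-3D\eta$.

Conversely, $v=\alpha'$ gives $\Gamma(u)\ge du(1+\alpha')/2$ on $[\alpha',1]$. So $d=\lceil2D'/(1+\alpha')\rceil$ suffices, as above.

**Corollary 1.** Here $s=\mu^{\alpha-1}$ with $\alpha=6/r$, and $\eta\le\alpha$. With $q=\infty$, (10) gives $2d\ge D\ln(r/6)$. For $\phi=2$, take $\ell_t=s$ and $d=2D$. Theorem 1(b) gives $E_k\le(64\mu^2ks)^D=(\mu k)^D$. ∎

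### B.4 Proof of Theorem 3

For a single layer, write $N(h)=\rho\|Gh\|_\phi$. By (2), the layer is $s$-safe exactly when
$$|(Gh)_j|\le N(h)\qquad\text{whenever }\|h\|_0\le s\text{ and }h_j=0. \tag{11}$$
We first show that (11) forces a large threshold on some $k$-sparse error.

**Lemma 2.** *Let $n\ge2m$ and $k\le s\le1/(2\mu)$. If (11) holds, then $\Theta:=\max_{h\in\Sigma_k}N(h)\ge2\theta$.*

**Proof.** *Step 1: the Welch bound.* The matrix $G$ has trace $n$ and rank at most $m$, so $n\le\sqrt m\,\|G\|_F$. Hence $\|M\|_F^2\ge n^2/m-n\ge n^2/(2m)$. Some column of $M$ thus has squared $\ell_2$ norm at least $n/(2m)$, and so $\ell_1$ norm at least $n/(2m\mu)$. Its entries are at most $\mu$ in magnitude, so $\kappa:=\mu\sqrt{2m}\ge1$.

*Step 2: a dependence among the columns.* Let $a_i$ be the columns of $A$. The rows of $U$ in Definition 1 can be optimized separately. So for some $j$,
$$\max\{w^Ta_j:\ |w^Ta_i|\le1\text{ for all }i\ne j\}=1/\mu .$$
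Linear-programming duality gives $z$ with
$$z_j=0,\qquad\|z\|_1=1,\qquad Az=\mu a_j .$$
Thus $Gz=\mu Ge_j$. Coordinate $i\ne j$ of this identity gives $|z_i|\le\mu(1-|z_i|)+\mu^2$, that is, $|z_i|\le\mu$.

*Step 3: sampling.* Split the indices into $k$ groups, placing each index in turn in the group with the least current mass $\sum|z_i|$. Every group ends with mass at most $1/k+\mu\le2/k$.

Independently in each group, draw $\mathrm{sign}(z_i)e_i$ with probability $k|z_i|/2$, and draw $0$ with the remaining probability. The sum $\xi$ of these draws lies in $\Sigma_k$ and has mean $kz/2$.

Let $h$ be the sum of $L=\lfloor s/k\rfloor\ge s/(2k)$ independent copies of $\xi$. Then $h$ is $s$-sparse, $h_j=0$, and $G\,\mathbb Eh=(\mu kL/2)Ge_j$. Since $\mu kL\le1/2$, we have $N(\mathbb Eh)\le\Theta/4$. Taking expectations in (11) gives
$$\frac{\mu kL}2\le\mathbb EN(h)\le\frac\Theta4+\mathbb EN(h-\mathbb Eh). \tag{12}$$

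*Step 4: $\phi=2$.* Variances add, so
$$\mathbb EN(h-\mathbb Eh)\le\big(L\,\mathbb EN(\xi)^2\big)^{1/2}\le\sqrt L\,\Theta .$$
By (12), $\Theta\ge\frac25\mu k\sqrt L\ge\frac14\mu\sqrt{ks}$.

*Step 5: $\phi=1$.* The column from Step 1 gives $\rho n/(2m\mu)\le\Theta$. Hence
$$\mu\rho n\le\kappa^2\Theta,\qquad\rho\le\mu\Theta . \tag{13}$$

Let $Y=M(\xi-\mathbb E\xi)$, $\gamma_l=\mathbb E|Y_l|$ and $\sigma_l^2=\mathbb EY_l^2$. We have $\rho\|M\xi\|_1\le N(\xi)+\rho k\le\frac32\Theta$, and therefore $\rho\sum_l\gamma_l\le3\Theta$.

Each $Y_l$ is a sum of independent centered terms bounded by $2\mu$, so $\mathbb EY_l^4\le3\sigma_l^4+4\mu^2\sigma_l^2$. Hölder's inequality gives $\sigma_l^6\le\gamma_l^2\,\mathbb EY_l^4$. Together these imply $\sigma_l^2\le\gamma_l(\sqrt3\,\sigma_l+2\mu)$, and so
$$\sigma_l\le\sqrt3\,\gamma_l+\sqrt{2\mu\gamma_l}.$$
By Cauchy–Schwarz and (13),
$$\rho\sum_l\sigma_l\le3\sqrt3\,\Theta+\sqrt{6\mu\rho n\Theta}\le7.65\,\kappa\Theta .$$

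Also $\rho\,\mathbb E\|h-\mathbb Eh\|_1\le\rho kL\le\Theta/2$. Since $G=I-M$,
$$\mathbb EN(h-\mathbb Eh)\le\frac\Theta2+\rho\sqrt L\sum_l\sigma_l .$$
Now (12) gives $\mu kL/2\le8.4\,\kappa\sqrt L\,\Theta$. Hence $\Theta\ge\sqrt{ks/m}/33.6\ge2\theta$. ∎

**Completion of the proof.** Let $x^\star$ maximize $\|Gx\|_\phi$ over $\Sigma_k$. By convexity, we may take its entries to be $\pm1$ on a set $S$ of size $k$. Since $U$ is shared, $x^\star$ attains the maximum $\Theta_t\ge2\theta$ of Lemma 2 at every layer $t$.

We prove by induction that $h^{(t)}$ is supported in $S$ and that, for some $\zeta_t\ge\theta^t$,
$$-x_i^\star h_i^{(t)}\in[\zeta_t,\,3\zeta_t]\qquad\text{for all }i\in S .$$
This holds at $t=0$ with $\zeta_0=1$.

Assume it holds at $t$. Safety preserves the support. Since $h^{(t)}+2\zeta_tx^\star\in\zeta_t\Sigma_k$, the triangle inequality gives
$$b^{(t)}\ge2\zeta_t\Theta_t-\zeta_t\Theta_t\ge2\theta\zeta_t .$$
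For $i\in S$, we also have $|(Mh^{(t)})_i|\le3\mu(k-1)\zeta_t\le b^{(t)}/2$. By (2),
$$-x_i^\star h_i^{(t+1)}=\min\big\{1,\ b^{(t)}-x_i^\star(Mh^{(t)})_i\big\}.$$
This lies in $[\zeta_{t+1},3\zeta_{t+1}]$ for $\zeta_{t+1}=\min\{1,b^{(t)}/2\}$. Since $\theta\le1$, we have $\zeta_{t+1}\ge\theta^{t+1}$, which completes the induction.

Consequently $\|h^{(t)}\|_2\ge\sqrt k\,\theta^t=\theta^t\|x^\star\|_2$. ∎
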